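# Sharp limits on the mean-field critical temperature of neural networks with given assortativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree-degree correlations are usually specified only through the mean-nearest-neighbor function $\overline k_{nn}(k)$. We ask how far the mean-field critical temperature $T_c$ of a one-pattern Hopfield network can vary while this function and the degree distribution are held exactly fixed. We consider scale-free distributions with exponent $\gamma>2$ and large cutoff $K$, and $\overline k_{nn}(k)-\langle k\rangle\propto k^\beta$ with $|\beta|<1$. Off the lines $\gamma=3$ and $\beta=\gamma-3$, we find the least and greatest possible $T_c$ up to constant factors, whenever an ensemble with these data exists. For $\gamma>3$ and $0<\beta<1$, assortativity forces $T_c$ to diverge with $K$ if and only if $\beta>(\gamma-3)/(\gamma-1)$. For $\gamma<3$ and $-1<\beta<\gamma-3$, no network has these data. Finally, under a mild regularity condition, exactly one positive moment of the neighbors' degrees always determines the scaling exponent of $T_c$. It is the moment of order $(\gamma-1)/2$.

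## I. Background

The way a network's nodes sort themselves by degree affects most processes that take place on it. The joint distribution of degrees at the ends of an edge is hard to measure, so it is customary to report only $\overline k_{nn}(k)$, the mean degree of the neighbors of a node of degree $k$. This often follows a power law [1], and there are recipes for building an ensemble of networks from it [2,3].

De Franciscis, Johnson and Torres [4] used one such recipe to study Hopfield networks [5]. They found that assortativity raises the noise level $T_c$ at which memory is lost, and they divided the $(\beta,\gamma)$ plane into seven regions according to how $T_c$ grows with system size. They argued that the degree distribution and $\overline k_{nn}$ determine the mean adjacency matrix, which would make these results independent of the recipe. That uniqueness does not hold. Bertotti and Modanese [6] have given ensembles with equal $\overline k_{nn}$ and different spectra. How much of the seven-region diagram, then, follows from $\overline k_{nn}$ itself?

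In mean field, $T_c$ is proportional to the largest eigenvalue $\lambda$ of the connectivity matrix, which also sets the mean-field epidemic threshold [7]. Boguñá, Pastor-Satorras and Vespignani [8] showed that $\lambda$ diverges for $2<\gamma\le3$ whatever the correlations. For $\gamma>3$, particular assortative models are known in which it diverges [9,10]. Goltsev, Dorogovtsev and Mendes [10] gave general bounds, which for this matrix read
$$
\frac{\langle k^2\overline k_{nn}\rangle}{\langle k^2\rangle}\le\lambda\le\max_k\overline k_{nn}(k). \tag{1}
$$
These fix the order of $\lambda$ when $\gamma<3$ and $\beta\ge0$. When $\gamma>3$, they force a power-law divergence only for $\beta>\gamma-3$. The inequality $\lambda^2\ge\langle k^2\overline k_{nn}^2\rangle/\langle k^2\rangle$ of Yu, Lu and Tian [11] improves this to $\beta>(\gamma-3)/2$, which is also the boundary that follows from Ref. [4]. As far as we know, the range of $\lambda$ compatible with a given power-law $\overline k_{nn}$ has not been determined.

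Here we obtain that range up to constant factors for the family of Ref. [4], with $|\beta|<1$, $\gamma\ne3$ and $\beta\neq\gamma-3$. We prove bounds valid for every ensemble, and then construct ensembles which attain them while reproducing $\overline k_{nn}$ exactly. For $\gamma>3$, the true boundary for forced divergence is $\beta=(\gamma-3)/(\gamma-1)$. In three open regions, the exponent given by the equations of Ref. [4] is attained by no ensemble. We also identify a statistic that can replace $\overline k_{nn}$ for predicting the exponent.

## II. Preliminary considerations

### A. Degrees and ensembles

Let $p$ be a distribution on a finite set of degrees, with fixed minimum $k_0\ge1$ and maximum $K$. Averages over $p$ are written $\langle\cdot\rangle$, and $\|f\|^2=\langle f^2\rangle$. Let $I_z$ be the *band* of degrees in $(z/2,z]$. By scale-free we mean that, for some $\gamma>2$,
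$$
p(I_z)\asymp z^{1-\gamma}\qquad\text{for all real }z\in[k_0,K]. \tag{2}
$$
Throughout, $K$ is large, and the constants implied by $\asymp$ and $\lesssim$ do not depend on $K$ or on the degrees. The structural cutoff of Ref. [4] has $K\asymp\sqrt N$, where $N$ is the number of nodes.

Summing over bands shows that $\langle k^a\rangle$ is of order $1$, $\log K$ or $K^{a+1-\gamma}$ according as $a$ is less than, equal to or greater than $\gamma-1$. Partial sums are estimated in the same way.

An ensemble is described by a mean adjacency matrix $\hat\epsilon_{xy}$ depending only on the degrees $x,y$ of the two nodes. As in Ref. [4], multiple edges are allowed. Put $e(x,y)=Np(x)p(y)\hat\epsilon_{xy}$ and $q(x)=xp(x)$, and write $\kappa$ for $\overline k_{nn}$. A symmetric, non-negative matrix $e$ *realizes* $(q,\kappa)$ if
$$
\sum_y e(x,y)=q(x),\qquad \sum_y e(x,y)\,y=q(x)\kappa(x). \tag{3}
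$$
We call such a matrix an *ensemble*. These conditions are unaffected by adding $vv^{\mathsf T}$, for any vector $v$ with $\sum v(y)=\sum yv(y)=0$. This is why the uniqueness argument of Refs. [3,4] fails.

Call $\sum_y e(x,y)(y-x)$ the *drift* of row $x$. The drifts of a symmetric matrix add up to zero, so $\kappa$ must obey the sum rule
$$
\sum_x q(x)\,[\kappa(x)-x]=0. \tag{4}
$$
We shall build ensembles in stages. Suppose a symmetric $e_0\ge0$ has row sums $u(x)q(x)$ and satisfies $\sum_y e_0(x,y)y=v(x)q(x)$. Discard the rows that already satisfy Eq. (3), and suppose $u<1$ on the others. It then remains to realize
$$
q'=(1-u)q,\qquad \kappa'=\frac{\kappa-v}{1-u}. \tag{5}
$$
This remainder again obeys the sum rule.

### B. Neurons in mean field

Consider binary neurons storing one pattern, with Hebbian weights of size $1/\langle k\rangle$, at temperature $T$. In mean field, the overlap $m_x$ of the neurons of degree $x$ evolves as
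$$
m_x(t+1)=\tanh\frac{(Cm(t))_x}{\langle k\rangle T},\qquad C_{xy}=\frac{e(x,y)}{p(x)} .
$$
The connectivity matrix $C$ is non-negative and self-adjoint in $L^2(p)$. Its largest eigenvalue is therefore its norm,
$$
\lambda(e)=\max_{\|f\|=1}\sum_{x,y}e(x,y)f(x)f(y). \tag{6}
$$
A non-zero fixed point exists exactly when $T<T_c=\lambda/\langle k\rangle$. Necessity follows from $|\tanh a|<|a|$ for $a\neq0$. For sufficiency, the iteration increases monotonically from a small multiple of a non-negative leading eigenvector. Since $\langle k\rangle\asymp1$, we have $T_c\asymp\lambda$.

We use Eq. (6) for any symmetric non-negative matrix. Then $\lambda$ is subadditive, increases with the entries, and is at most the largest row sum of $C$. For non-negative vectors $g$ and $h$,
$$
\lambda(gh^{\mathsf T}+hg^{\mathsf T})\le2\|g/p\|\,\|h/p\|. \tag{7}
$$

### C. Power-law correlations

The correlations studied in Ref. [4] are
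$$
\kappa(x)=\langle k\rangle+\frac{\sigma_2}{\langle k^{\beta+1}\rangle}\,x^\beta,
\qquad \sigma_{a+1}=\langle k^{a+1}\rangle-\langle k\rangle\langle k^a\rangle , \tag{8}
$$
and we take $-1<\beta<1$. They obey the sum rule. For $a>0$ we have
$$
\sigma_{a+1}=\tfrac12\sum_{x,y} p(x)p(y)(x-y)(x^a-y^a)\gtrsim1,
$$
as one sees by keeping only $x\in I_{k_0}$ and $y\in I_{4k_0}$. Writing $\alpha=3-\gamma$, it follows that
$$
\begin{aligned}
\kappa(x)&\asymp K^\alpha x^\beta &&\text{if }\gamma<3,\ -\alpha<\beta<0,\\
\kappa(x)&\asymp \kappa(K)(x/K)^\beta &&\text{if }\beta\ge0,\\
\kappa(x)&\asymp x^{\max(\beta,0)} &&\text{if }\gamma>3 .
\end{aligned} \tag{9}
$$

The ensembles realizing $(q,\kappa)$ form a compact convex set. If it is not empty, $\lambda$ takes on it all the values in an interval $[\lambda_-,\lambda_+]$. Our aim is to find the two ends.

## III. Analysis and results

### A. Bounds valid for every ensemble

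For $t\ge0$ define
$$
\Delta(t)=\langle k^2\kappa\,1_{k>t}\rangle-\langle k^2\kappa\,1_{k\le t}\rangle ,
$$
and write $a_+=\max(a,0)$.

**Lemma 1.** *Every ensemble satisfies, for $0\le\theta\le1$ and $t\ge0$,*
$$
\lambda\le\max_x x^{1-\theta}\kappa(x)^\theta, \tag{10}
$$
$$
\lambda^2\,\langle (k-t)_+^2\rangle\ge\langle k^2(\kappa-t)_+^2\rangle, \tag{11}
$$
$$
-\langle k^3 1_{k\le t}\rangle\le\Delta(t)\le\lambda\,\langle k^21_{k>t}\rangle. \tag{12}
$$

*Proof.* For $f(x)=x^\theta$, Jensen's inequality gives $(Cf)(x)\le x\kappa(x)^\theta$. The Collatz–Wielandt bound $\lambda\le\max(Cf/f)$ then gives Eq. (10).

For the convex function $f(x)=(x-t)_+$, Jensen's inequality gives $(Cf)(x)\ge x(\kappa(x)-t)_+$. Together with $\|Cf\|\le\lambda\|f\|$, this is Eq. (11).

Edges that cross the level $t$ cancel in $\Delta(t)$, so
$$
\Delta(t)=\sum_{x,y>t}e(x,y)\,xy-\sum_{x,y\le t}e(x,y)\,xy .
$$
The first sum is at most $\lambda\langle k^21_{k>t}\rangle$, by Eq. (6). The second is at most $\langle k^31_{k\le t}\rangle$, because $2xy\le x^2+y^2$. Both are non-negative, and Eq. (12) follows. ∎

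The case $\theta=1$ is the upper bound in Eq. (1), and the case $t=0$ of Eq. (11) is the bound of Ref. [11]. For $\gamma>3$ it will be essential to let $t$ grow with $K$.

### B. Generating ensembles with a low critical temperature

We begin with an existence result, a variant of the transfers used in majorization theory [12]. Say that $\kappa$ is *centered at* $x_*$ if, for every degree $x$, the value $\kappa(x)$ lies in the closed interval with ends $x$ and $x_*$.

**Lemma 2.** *If $(q,\kappa)$ obeys the sum rule and $\kappa$ is centered at some $x_*$, then $(q,\kappa)$ can be realized.*

*Proof.* Put $w(x)=q(x)|\kappa(x)-x|$. By the sum rule, $w$ has the same total $W$ below $x_*$ as above it. If $W=0$, a diagonal matrix will do. Otherwise, for $x$ and $y$ on opposite sides of $x_*$, set
$$
e(x,y)=\frac{w(x)w(y)}{W|x-y|}.
$$
Row $x$ then has drift $q(x)[\kappa(x)-x]$. For $x\neq x_*$, its sum is at most $w(x)/|x-x_*|\le q(x)$. Place the unused part of each $q(x)$ on the diagonal, which does not alter the drifts. ∎

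For $0\le\beta<1$, the function (8) is positive, concave, non-decreasing and sublinear on $[0,\infty)$. It is therefore centered at its unique fixed point, and ensembles exist. When $\gamma>3$, that fixed point is bounded.

The next two constructions do not need $p$ to be normalized. In the first, hubs avoid one another: a node of degree $x$ links down to nodes of degree about $x^\beta$, these link down to nodes of degree about $x^{\beta^2}$, and so on.

**Proposition 1.** *Let $\gamma>3$ and $0<\beta<\min(1,\gamma-3)$. Suppose that $\kappa(x)\asymp x^\beta$ obeys the sum rule and is centered at a bounded $x_*$. Then some ensemble has*
$$
\lambda^2\lesssim1+K^{\beta(\gamma-1)-(\gamma-3)}.
$$

*Proof.* Fix a large constant $x_0$, such that $2k_0\le\kappa(x)<x/4$ for all $x>x_0$. We treat the degrees $x>x_0$ in decreasing order. Each sends its unused half-edges down to the two bands $I_{\kappa(x)/2}$ and $I_{4\kappa(x)}$, in proportion to $p$ within each band. Let $d(x,y)$ be the amount sent from $x$ to $y$. What a degree $y$ receives is described by
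$$
u(y)=\frac1{q(y)}\sum_x d(x,y),\qquad v(y)=\frac1{q(y)}\sum_x d(x,y)\,x .
$$

A degree $x$ sends at most $q(x)$ in total, and it sends to $y$ only if $x\asymp y^{1/\beta}$. By Eq. (2), $d(x,y)\lesssim q(x)p(y)y^{\gamma-1}$. Summing over $x$ gives
$$
u(y)\lesssim y^{-(\gamma-2)(1-\beta)/\beta},\qquad
\frac{v(y)}{\kappa(y)}\lesssim y^{-(1-\beta)(\gamma-3-\beta)/\beta}, \tag{13}
$$
with constants independent of $x_0$. Both exponents are negative, and $u(y)=v(y)=0$ unless $y\gtrsim x_0^\beta$. So if $x_0$ is large enough, $u\le1/2$ and $v\le\kappa/2$ at every stage.

When the turn of $x$ comes, it has received everything it ever will. Its unused half-edges must lead to nodes of mean degree $\kappa'(x)$, given by Eq. (5), and $\kappa'(x)\in[\kappa(x)/2,\,2\kappa(x)]$. The lower band has mean degree at most $\kappa(x)/2$, and the upper band has mean degree above $2\kappa(x)$. A suitable division between the two therefore satisfies Eq. (3) exactly in row $x$.

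We are left with a remainder $(q',\kappa')$ on the degrees up to $x_0$. Where $u(y)=0$ we have $\kappa'=\kappa$. Where $u(y)>0$ the degree $y$ is large, so that
$$
x_*\le\kappa(y)/2\le\kappa'(y)\le2\kappa(y)\le y .
$$
Thus $\kappa'$ is centered at $x_*$, and Lemma 2 completes the ensemble. This last piece contributes at most $x_0$ to $\lambda$.

It remains to bound $\lambda(d+d^{\mathsf T})$. The row sums of $d$ are at most $xp(x)$, and its column sums are $yu(y)p(y)$. By the Cauchy–Schwarz inequality,
$$
\sum_{x,y}d(x,y)f(x)f(y)\le\|f\|^2\max_{d(x,y)>0}\sqrt{x\,y\,u(y)} .
$$
Where $d(x,y)>0$ we have $y\asymp x^\beta$, so Eq. (13) gives $xyu(y)\lesssim x^{\beta(\gamma-1)-(\gamma-3)}$. The claim follows. ∎

In the disassortative case with $\gamma<3$, the large values of $\kappa$ are supplied by the largest hubs, whose remaining edges go to nodes of bounded degree.

**Proposition 2.** *Let $2<\gamma<3$ and $-\alpha<\beta<0$. Suppose that $\kappa(x)\asymp K^\alpha x^\beta$ obeys the sum rule. Then some ensemble has*
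$$
\lambda^2\lesssim K^{-\alpha}\langle k^2\kappa^2\rangle .
$$

*Proof.* We choose a small constant $\delta$, then a large constant $x_0$, and then take $K$ large. Let $L$ be the set of degrees up to $x_0$, and $U$ the rest. Note that $\min\kappa\asymp K^{\alpha+\beta}\to\infty$. The first three steps depend on a parameter $c\in[k_0,x_0]$, and their estimates are uniform in $c$.

*Edges within $U$.* For $x\in U$ put
$$
g(x)=q(x)[\kappa(x)-c],\qquad h(x)=g(x)1_{x>\delta K}.
$$
Let $Z_g=\sum_U g(y)(y-c)$, and define $Z_h$ likewise. Then $Z_h\asymp K^{2\alpha+\beta}$ and $Z_g-Z_h\lesssim\delta^{\alpha+\beta}K^{2\alpha+\beta}$. Fix $\delta$ so that $Z_g\le2Z_h$. The matrix
$$
e_1=\frac{gh^{\mathsf T}+hg^{\mathsf T}}{Z_h}-\frac{Z_g}{Z_h^2}\,hh^{\mathsf T}
$$
is then non-negative, and
$$
\sum_y e_1(x,y)(y-c)=g(x). \tag{14}
$$
Using $\sum h\le Z_h/(\delta K-c)$ and $\sum g\lesssim K^\alpha x_0^{2+\beta-\gamma}$, we find
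$$
\frac1{q(x)}\sum_y e_1(x,y)\lesssim\frac{K^\alpha}{\delta K}+\delta^\beta x_0^{2+\beta-\gamma}.
$$
So for large $x_0$ and $K$, the row sums of $e_1$ are at most $q/2$.

*The unused half-edges.* Let $w(x)=q(x)-\sum_ye_1(x,y)$, which lies between $q(x)/2$ and $q(x)$. Put
$$
W=\sum_U w(x)\asymp x_0^{2-\gamma},\qquad R=\frac1W\sum_U w(x)\,x\asymp K^\alpha x_0^{\gamma-2}.
$$
Fix $x_0$ large enough that also $R>\max\kappa$.

*Edges from $U$ to $L$.* For $y\in L$ we have $y<\kappa(y)<R$. Define a probability distribution on $L$ by
$$
\pi(y)\propto q(y)\,\frac{\kappa(y)-y}{R-y}.
$$
Its mean is a continuous function of $c$ with values in $[k_0,x_0]$. By the intermediate value theorem, we can choose $c$ equal to this mean. Set $e_2=w\pi^{\mathsf T}+\pi w^{\mathsf T}$.

*The constraints.* A row $x\in U$ of $e_1+e_2$ has sum $q(x)$. Since $\pi$ has mean $c$, Eq. (14) shows that this row satisfies Eq. (3). A row $y\in L$ has drift
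$$
W\pi(y)(R-y)=\tau\, q(y)[\kappa(y)-y],
$$
where $\tau$ does not depend on $y$. The drifts add up to zero, so the sum rule forces $\tau=1$. The sum of row $y$ is then
$$
W\pi(y)=q(y)\frac{\kappa(y)-y}{R-y}\le q(y).
$$
Placing what is left of $q(y)$ on the diagonal completes the ensemble.

*The eigenvalue.* We have $\|g/p\|^2\le\langle k^2\kappa^2\rangle$ and $\|h/p\|^2\lesssim K^{3\alpha+2\beta}$. By Eq. (7),
$$
\lambda(e_1)\le\frac{2\|g/p\|\,\|h/p\|}{Z_h}\lesssim K^{-\alpha/2}\langle k^2\kappa^2\rangle^{1/2}.
$$
Since $w/p\le x$ and $\pi/p\le x_0/W$, we also have $\lambda(e_2)\lesssim K^{\alpha/2}$. The diagonal contributes at most $x_0$. Both of these are absorbed in the first bound, because $\langle k^2\kappa^2\rangle\gtrsim K^{2\alpha}$. ∎

### C. Assortativity and the critical temperature

**Theorem 1.** *Let $p$ satisfy Eq. (2) with $\gamma\ne3$, let $\kappa$ be given by Eq. (8) with $|\beta|<1$, and let $K$ be large.*

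*(a) If $\gamma<3$ and $\beta<\gamma-3$, no ensemble exists.*

*(b) If $\gamma<3$ and $\gamma-3<\beta<0$, ensembles exist, and*
$$
\lambda_-\asymp K^{(3-\gamma)/2}\langle k^{2+2\beta}\rangle^{1/2},\qquad \lambda_+\asymp K^{(3-\gamma)/(1-\beta)} .
$$

*(c) If $\beta\ge0$ and $\beta>\gamma-3$, ensembles exist, and $\lambda_-\asymp\lambda_+\asymp\kappa(K)$.*

*(d) If $\gamma>3$ and $0<\beta<\gamma-3$, ensembles exist, and*
$$
\lambda_-\asymp K^{[\beta(\gamma-1)-(\gamma-3)]_+/2},\qquad \lambda_+\asymp K^\beta .
$$

*(e) If $\gamma>3$ and $\beta\le0$, any ensemble that exists has $\lambda\asymp1$.*

*Proof.* (a) Take $t=\log K$. Then $\langle k^21_{k\le t}\rangle$ and $\langle k^31_{k\le t}\rangle$ are both $o(\sigma_2)$, while $\langle k^2\rangle=\sigma_2+O(1)$. Since $2+\beta<\gamma-1$, we also have $\langle k^{2+\beta}1_{k>t}\rangle=o(1)$. Inserting Eq. (8) in $\Delta$ gives
$$
\frac{\Delta(t)}{\sigma_2}=\langle k\rangle-\frac{\langle k^{\beta+2}\rangle}{\langle k^{\beta+1}\rangle}+o(1)
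=-\frac{\sigma_{\beta+2}}{\langle k^{\beta+1}\rangle}+o(1).
$$
Because $\beta>-1$, this is negative and bounded away from zero. But Eq. (12) requires $\Delta(t)\ge-o(\sigma_2)$.

(b) Equation (11) with $t=0$ and Proposition 2 give $\lambda_-^2\asymp K^{-\alpha}\langle k^2\kappa^2\rangle\asymp K^\alpha\langle k^{2+2\beta}\rangle$. Equation (10) with $\theta=1/(1-\beta)$ gives $\lambda_+\lesssim K^{\alpha/(1-\beta)}$.

(c) Existence follows from Lemma 2, and $\lambda\le\kappa(K)$ from Eq. (10). By Eq. (9), the band $I_K$ contributes an amount of order $\kappa(K)K^{3-\gamma}$ to $\langle k^2\kappa\rangle$. The degrees up to $\delta K$ contribute at most a constant times $\delta^{3-\gamma+\beta}\kappa(K)K^{3-\gamma}$. For small fixed $\delta$, therefore, $\Delta(\delta K)\gtrsim\kappa(K)K^{3-\gamma}$. Since $\langle k^21_{k>\delta K}\rangle\lesssim K^{3-\gamma}$, Eq. (12) gives $\lambda\gtrsim\kappa(K)$.

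(d) Use Eq. (11) with $t=\frac12\min_{I_K}\kappa\asymp K^\beta$. The right-hand side is at least of order $K^{3-\gamma+2\beta}$, and $\langle(k-t)_+^2\rangle\lesssim K^{\beta(3-\gamma)}$. Hence
$$
\lambda^2\gtrsim K^{\beta(\gamma-1)-(\gamma-3)}. \tag{15}
$$
Also $\lambda\ge\langle k\rangle\ge1$, by taking $f=1$ in Eq. (6). Proposition 1 attains the larger of these two bounds. Equation (10) gives $\lambda_+\lesssim K^\beta$.

(e) Here $1\le\lambda\le\max\kappa\lesssim1$.

It remains to attain the upper bounds in (b) and (d). Take $z=K^{\alpha/(1-\beta)}$ in (b), and $z=K$ in (d). In each case $\kappa(z)\lesssim z$, and $\kappa(z)$ has the order claimed for $\lambda_+$. For a small constant $\eta$, let $\phi=\eta\kappa(z)/z$. Join a fraction $\phi$ of the half-edges in $I_z$ among themselves:
$$
e_0(x,y)=\phi\,\frac{q(x)q(y)}{q(I_z)},\qquad x,y\in I_z .
$$
In Eq. (5) this gives $u=\phi\le1/2$ and $v\le\eta\kappa(z)\le\kappa/2$ on $I_z$. So $q'$ and $\kappa'$ are within a factor of two of $q$ and $\kappa$, and agree with them outside $I_z$. In case (d), $\kappa'$ is still centered at $x_*$, since $\kappa'\asymp K^\beta$ on $I_K$. The remainder can thus be realized, by Proposition 2 in case (b) and by Lemma 2 in case (d). Testing Eq. (6) on the indicator of $I_z$ gives $\lambda\ge\phi z/2=\eta\kappa(z)/2$. ∎

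The proof of Eq. (15) applies whenever $\gamma>3$ and $0<\beta<1$, including on the line $\beta=\gamma-3$. Together with case (d), this gives a sharp criterion.

**Corollary.** *Let $\gamma>3$ and $0<\beta<1$, with $\kappa$ as in Eq. (8). The least $T_c$ over all ensembles diverges with $K$ if*
$$
\beta>\beta_c=\frac{\gamma-3}{\gamma-1},
$$
*and stays bounded if $\beta\le\beta_c$.*

Table I lists the extreme exponents $b_\pm$ in $T_c\sim K^b$. Its last column is the exponent $b_0$ given by the cubic equation for $T_c$ in Ref. [4]. In the notation of that paper, the cubic factorizes as $(T-B)(T^2-T-A)=AD$. Its largest root is therefore of order $\max\{1,B,A^{1/2},(AD)^{1/3}\}$, and $b_0$ follows from the moments of $p$.

**Table I.** Scaling exponents of $T_c$ with $K$, logarithmic factors aside.

| Case | Least, $b_-$ | Greatest, $b_+$ | Ref. [4], $b_0$ |
|---|---|---|---|
| (a) | no ensemble | no ensemble | $3-\gamma$ |
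| (b) | $\max\{\frac{3-\gamma}2,\,3-\gamma+\beta\}$ | $\frac{3-\gamma}{1-\beta}$ | $\max\{-\beta,\,3-\gamma+\beta\}$ |
| (c) | $\min\{1,\,\beta+(3-\gamma)_+\}$ | same as $b_-$ | same as $b_-$ |
| (d) | $\frac12[\beta(\gamma-1)-(\gamma-3)]_+$ | $\beta$ | $(2\beta+3-\gamma)_+$ |
| (e) | $0$ | $0$ | $0$ |

In cases (c) and (e), the exponent of Ref. [4] holds for every ensemble. In (b) and (d) it is at best one point of an interval. In three regions no ensemble attains it:

- In case (a), there is no ensemble at all.
- In case (b), $b_0>b_+$ when $\beta(\beta-1)>3-\gamma$.
- In case (d), $b_0<b_-$ when $\beta>\beta_c$ and $\beta(5-\gamma)<\gamma-3$.

For instance, at $\gamma=4$ and $\beta=0.45$ the cubic gives a bounded $T_c$, whereas the possible exponents fill the interval $[0.175,\,0.45]$. In these regions the matrix used in Ref. [4] must have negative entries once $K$ is large. Weber and Porto [2] noted a similar limitation of their own recipe.

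For $3<\gamma<4$, the least exponent is discontinuous. As $\beta$ crosses $\gamma-3$, it jumps from $\beta(1+\beta)/2$ to $\beta$. Below that line the largest hubs can avoid one another. Above it, Eq. (12) obliges them to form a club.

### D. Which moment of the neighbors' degrees fixes the exponent?

Since the mean does not suffice, we may try another moment. For $s>0$ define
$$
\kappa_s(x)=\frac1{q(x)}\sum_y e(x,y)\,y^s ,
$$
so that $\kappa_1=\overline k_{nn}$. Call $\kappa_s$ *regular* if it varies by at most a fixed factor within each of the bands $I_K,I_{K/2},I_{K/4},\dots$

**Theorem 2.** *Let $p$ satisfy Eq. (2) with any $\gamma>2$, and put $s_0=(\gamma-1)/2$.*

*(i) Every ensemble with regular $\kappa_{s_0}$ satisfies*
$$
\frac{\Lambda}{\sqrt{\log K}}\lesssim\lambda\le\Lambda,\qquad \Lambda=\max_x x^{1-s_0}\kappa_{s_0}(x).
$$

*(ii) For every other $s>0$ and all large $K$, there are two ensembles with degree distribution $p$ and the same regular $\kappa_s$ whose critical temperatures differ by a positive power of $K$.*

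*Proof.* (i) Let $f(x)=x^{s_0}$. Then $(Cf)(x)=x\kappa_{s_0}(x)\le\Lambda f(x)$, so $\lambda\le\Lambda$. By Eq. (2), each band contributes an amount of order one to $\|f\|^2$, so $\|f\|^2\asymp\log K$. On the band where the maximum defining $\Lambda$ is attained, regularity gives $Cf\gtrsim\Lambda f$. Hence $\|Cf\|\gtrsim\Lambda$, and $\lambda\ge\|Cf\|/\|f\|$ finishes the argument.

(ii) Fix a small $\varepsilon>0$. From the bands $I_{K/2^j}$ choose three: the lowest non-empty one, one at degree $\rho K$ with $\rho\asymp K^{-\varepsilon}$, and $I_K$. Let $\nu_1,\nu_2,\nu_3$ be the normalized restrictions of $q$ to these bands. Choose $a$ so that $\nu=(1-a)\nu_1+a\nu_3$ has the same $s$-th moment as $\nu_2$. Then $a\asymp\rho^s$. With $\mu=q(I_K)/2$, put
$$
e^+=\mu\,(\nu_2\nu_2^{\mathsf T}+\nu\nu^{\mathsf T}),\qquad e^-=\mu\,(\nu_2\nu^{\mathsf T}+\nu\nu_2^{\mathsf T}).
$$
Their difference is $\mu(\nu_2-\nu)(\nu_2-\nu)^{\mathsf T}$, which annihilates both $1$ and $x^s$. Their common row sums $\mu(\nu_2+\nu)$ are at most $q/2$.

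Let $q'=q-\mu(\nu_2+\nu)$, and add $e_0=q'q'^{\mathsf T}/\sum q'$ to each of $e^\pm$. We obtain two ensembles with the same $\kappa_s$, which is constant on every band.

For small $\varepsilon$, Eq. (2) gives
$$
\|\nu_2/p\|\asymp(\rho K)^{s_0},\qquad \|\nu/p\|\asymp\rho^sK^{s_0},\qquad \mu K^{2s_0}\asymp K .
$$
Since $\nu$ and $\nu_2$ have disjoint supports,
$$
\lambda(e^+)\asymp K\rho^{2\min(s,s_0)},\qquad \lambda(e^-)\asymp K\rho^{s+s_0}.
$$
For small $\varepsilon$, both dominate $\lambda(e_0)\lesssim\langle k^2\rangle\lesssim K^{(3-\gamma)_+}\log K$. The two critical temperatures therefore differ by a factor of order $K^{\varepsilon|s-s_0|}$. ∎

In particular, $\gamma=3$ is the only degree exponent for which a regular $\overline k_{nn}$ always determines the scaling exponent of $T_c$.

## IV. Discussion

For $2<\gamma<3$, the main conclusion of Ref. [4] turns out not to depend on the recipe. Within the family (8), every assortative ensemble has a larger exponent than a neutral one, and every disassortative ensemble in case (b) has a smaller one. For $\gamma>3$, however, $\beta$ does not even order networks by robustness. If $0<\beta_1<\beta_2\le\beta_c$, an ensemble with exponent $\beta_1$ can have a diverging $T_c$ while one with exponent $\beta_2$ does not. To estimate noise tolerance from a measured wiring diagram, Theorem 2 suggests recording the moment of order $(\gamma-1)/2$ of the neighbors' degrees.

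The results apply beyond model neurons. Fix $e$, join pairs of nodes independently with probabilities $\hat\epsilon_{xy}$, and let $N\to\infty$. The bond percolation threshold is then exactly $1/\lambda$ when $\lambda>1$ [13]. The same number is the mean-field epidemic threshold [7]. The Corollary thus extends the absence of threshold found in Ref. [8] to $\gamma>3$, and identifies the least assortativity that guarantees it. Moreover, counting the edges between degree classes in any single network produces an ensemble whose $\lambda$ is at most the adjacency spectral radius. So case (a) and all our lower bounds hold for individual networks too.

Our statements about $T_c$ concern the mean-field map at large $K$. They do not address the stochastic dynamics on finite networks, such as those simulated in Ref. [4]. We have not found $\lambda_-$ on the line $\beta=\gamma-3$, nor decided when ensembles exist in case (e). It also remains to be seen where, within the intervals of Table I, the maximum-entropy ensemble with given $\overline k_{nn}$ [14] lies.
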